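# A Short Proof for the Integral Quickest Transshipment Problem with Zero Transit Times

Claude

*Autonomous unpublished manuscript*

**Abstract**

Consider a network with $n$ nodes, $m$ arcs, $k$ terminals, zero transit times, integer capacities at most $U$, and integer supplies of total size $\Sigma$. Fleischer showed that an integral quickest transshipment can be found in strongly polynomial time, and with $O(k^2\log Un+k\log\Sigma)$ or $O(kn^2\log^2 n)$ maximum flow computations. We give a short, self-contained proof. The optimal time is found by a look-ahead Newton iteration, which stops quickly because a sequence of subset sums of $2m$ nonnegative numbers can halve only $2m$ times. The flow is then given by one formula, valid in both continuous and discrete time, which puts the tree rounding approach of Fleischer and Orlin in closed form. The algorithm uses $O(\min\{m,\log nU\Sigma\})$ maximum flow computations and $O(mn)$ further arithmetic operations, counting rounding down as one operation. With a single sink, $O(k)$ maximum flow computations suffice.

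## 1 Introduction

In a dynamic network, capacities limit the rate at which flow is sent. The *quickest transshipment problem* asks how soon given supplies can be moved to given demands. Hoppe and Tardos [9] solve it in polynomial time by submodular function minimization; see [1, 10, 14] for later algorithms. This paper concerns the case of zero transit times. A fractional solution can then send one static flow throughout. An integral solution generally has to switch between several flows, and the difficulty is to use only a few.

Fleischer [4, Theorem 4.4 and Section 4.2] finds an integral solution within the bounds quoted in the abstract. Her algorithm takes an integral flow from a two-level network, finds by parametric search how long it can be used, rescales the remaining problem, and repeats. The rounds are counted by uncrossing tight sets. Strong polynomiality comes from Megiddo's technique, and discrete time needs a further phase.

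The closest earlier work is by Fleischer and Orlin [5], which we describe from memory. They first find the optimal time, using Radzik's theorem [13] that Newton's method needs $O(m)$ maximum flows for this. They then make the fractional arcs of a static flow into a forest, and traverse the forest to assign the periods in which each arc is rounded up. They also handle convex costs. The existence of a discrete solution with few distinct flows also follows from the polyhedral results of Gijswijt and Regts [8].

We keep the plan of Fleischer and Orlin and claim no improvement on their running time. Our contribution is a short and complete proof of each of the two steps.

To find the optimal time, we use the look-ahead Newton iteration of Dadush, Koh, Natura, and Végh [2], and we reprove their observation that its slack halves every two iterations. They obtain an $O(m\log m)$ bound for general ratio problems from a lemma of Goemans on signed sums. We note that in a network the slack is a sum of *nonnegative* residual capacities of one fixed flow. Sorting these capacities gives the bound $O(m)$ in a few lines. Thus the proof needs neither Megiddo's technique, nor Radzik's theorem, nor Goemans' lemma.

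To round, we list the nodes of a suitable spanning tree in depth-first order and let $P_i$ be the sum of the first $i$ supplies. The static flow for time bound $T$ can be written in terms of the numbers $P_i/T$. We replace each $P_i/T$ by
$$\lfloor (P_i+\theta)/T\rfloor ,$$
and the result is the flow at time $\theta$. Rounding partial sums with a common shift is Madow's systematic sampling [12]. Here one property of the floor function gives capacities, conservation, and supplies together. No periods have to be assigned or matched up at the nodes, and $T$ need not be an integer.

The proof also gives the single sink bound of [4, Theorem 4.5]. We do not treat the separate results of [4] on universally quickest transshipments and on external streams of traffic.

## 2 Notation

The network has node set $V$ and arc set $E$, with $|V|=n$ and $|E|=m$. It has no loops or parallel arcs, so $m\le n^2$. We assume it is connected, adding arcs of capacity zero if necessary. Connectivity, trees, and cycles ignore the directions of arcs.

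The capacities are integers $0\le u_e\le U$, where $U\geq 1$. The supplies $\sigma_v$ are integers, not all zero, that sum to zero. The $k$ *terminals* are the *sources* ($\sigma_v>0$) and the *sinks* ($\sigma_v<0$). The total supply of the sources is $\Sigma$. For $A\subseteq V$, let $\sigma(A)$ be the sum of the supplies in $A$, and let $c(A)$ be the total capacity of the arcs leaving $A$. For $x\in\mathbb R^E$, let $\partial x_v$ be the net flow out of $v$. Put
$$L=\min\{m,\ \log_2 (nU\Sigma)\}.$$

A *dynamic transshipment* with time bound $T$ is a piecewise constant function $g:[0,T)\to\mathbb R^E$ such that

- (a) $0\le g(\theta)\le u$ for all $\theta$;
- (b) $\int_0^T\partial g(\theta)\,d\theta=\sigma$;
- (c) $\partial g(\theta)$ is always nonnegative at sources, nonpositive at sinks, and zero elsewhere.

It is *integral* if every $g(\theta)$ is an integer vector. It is a *discrete-time* transshipment if $T$ is an integer and $g$ changes only at integer times. In either setting, it is *quickest* if $T$ is as small as possible. Condition (c) forbids extra storage. Our lower bound on $T$ does not use (c), so our solutions remain quickest when storage is allowed.

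We rely on one outside result [3]: a maximum flow and a cut of equal capacity can be found in strongly polynomial time, and the flow is integral if the capacities are. The $O(m)$ work of setting up such a computation and evaluating its cut is counted as part of it.

Rounding down counts as an arithmetic operation. It is also used in [4, Section 4.2], and discrete time requires it, since on a single arc the optimal time is $\lceil\Sigma/U\rceil$. The remark in Section 4.2 shows how to avoid it in continuous time.

## 3 Feasibility and the optimal time

Call $T\ge0$ *feasible* if $\sigma(A)\le Tc(A)$ for all $A\subseteq V$. By (a) and (b), the time bound of any dynamic transshipment is feasible. The next lemma is Gale's criterion [6].

**Lemma 3.1** *For rational $T\ge 0$, one maximum flow computation finds a set $A$ maximizing $\sigma(A)-Tc(A)$, and so decides whether $T$ is feasible. If it is, the computation also gives $f$ with $0\le f\le Tu$ and $\partial f=\sigma$.*

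**Proof:** Give each arc $e$ capacity $Tu_e$. Join a new node $s$ to each source $v$, and each sink $v$ to a new node $t$, by an arc of capacity $|\sigma_v|$. The cut $\{s\}\cup A$ has capacity $\Sigma-(\sigma(A)-Tc(A))$, so a minimum cut gives the required set. If $T$ is feasible, the minimum is $\Sigma$, and a maximum flow saturates all the new arcs. ∎

If some set has $\sigma(A)>0=c(A)$, then no time is feasible. Otherwise $\Sigma$ is feasible. One test tells these cases apart, and we assume the second from now on. The least feasible time is then
$$T^*=\max\{\sigma(A)/c(A):\sigma(A)>0\}=p/q,$$
for positive integers $p\le\Sigma$ and $q\le mU$. Figure 1 computes it.

```
T = 0.
While T is infeasible,
    A = a set maximizing σ(A) − T c(A).
    R = σ(A)/c(A).
    If 2R − T is infeasible, T = 2R − T.    (long step)
    Otherwise, T = R.                       (short step)
Return T.
```

Figure 1: The look-ahead Newton iteration of [2], applied to cuts

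**Theorem 3.2** *If some time is feasible, the iteration in Figure 1 finds $T^*$ with $O(L)$ maximum flow computations.*

**Proof:** Let iteration $i$ start at $T_i$ and find $A_i$ and $R_i$. Write $c_i=c(A_i)$. We have $T_i<R_i\le T_{i+1}\le T^*$, so the only value that can be returned is $T^*$. Define the *slack*
$$D_i=T^*c_i-\sigma(A_i)=c_i\,(T^*-R_i).$$
It is positive unless iteration $i$ is the last.

*The slack halves every two iterations.* Since $A_i$ is at least as good as $A_{i+1}$ at $T_i$,
$$c_{i+1}(R_{i+1}-T_i)\le c_i(R_i-T_i).\tag{1}$$
As $R_{i+1}>R_i$, both $c_i$ and $T^*-R_i$ strictly decrease. If step $i$ is long, then $R_{i+1}-T_i>2(R_i-T_i)$, and (1) gives $c_{i+1}\le c_i/2$. If step $i\ge2$ is short, then $T^*\le 2R_i-T_i$, and so
$$2(T^*-R_i)\le T^*-T_i\le T^*-R_{i-1}.$$
In either case, $D_{i+1}\le D_{i-1}/2$. It remains to count the positive terms of the halving sequence $D_1,D_3,D_5,\dots$.

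*There are $O(\log nU\Sigma)$ of them,* because each $qD_i$ is an integer of size at most $pc_i\le\Sigma mU$.

*There are at most $2m$ of them.* Let $f$ be the flow of Lemma 3.1 for $T^*$. Since $\sigma(A_i)$ is the net flow of $f$ out of $A_i$,
$$D_i=\sum_{e\text{ leaves }A_i}(T^*u_e-f_e)+\sum_{e\text{ enters }A_i}f_e .$$
So every slack is a subset sum of the same $2m$ nonnegative numbers. Sort them as $w_1\le\dots\le w_{2m}$, and put $W_j=w_1+\dots+w_j$, with $W_0=0$. A positive subset sum $D$ satisfies $W_{j-1}<D\le W_j$ for some $j$. It must then use a term of index at least $j$, so $D\ge w_j$ and $2D>W_{j-1}+w_j=W_j$. Thus $D$ lies in one of the $2m$ intervals $(W_j/2,W_j]$. Each of these contains at most one term of a halving sequence. ∎

## 4 Integral quickest transshipments

We now turn the flow of Lemma 3.1 into an integral dynamic transshipment with the same time bound. This takes no further maximum flow computation.

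### 4.1 Continuous time

We begin with standard cycle canceling. Faster implementations are discussed in [11].

**Lemma 4.1** *Let $0\le x\le u$. With $O(mn)$ operations, we can change $x$ so that it is integral outside a spanning tree $H$, while keeping $\partial x$ and these bounds.*

**Proof:** Start with any spanning tree $H$. If an arc $e\notin H$ is fractional, push flow around the cycle in $H+e$ until some arc $e'$ of the cycle is integral. (The amount pushed may be zero.) Replace $H$ by $H+e-e'$. No value passes an integer, so the bounds still hold. The step takes $O(n)$ operations and leaves one fewer fractional arc outside the tree. ∎

Let $T$ be feasible and rational. Take $f$ from Lemma 3.1 and apply Lemma 4.1 to $x=f/T$, so that $\partial x=\sigma/T$. Root $H$ anywhere, and number the nodes $1,\dots,n$ in depth-first preorder. For $0\le i\le n$ and $0\le\theta<T$, put
$$P_i=\sigma_1+\dots+\sigma_i,\qquad y_i(\theta)=\left\lfloor\frac{P_i+\theta}{T}\right\rfloor .$$

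The nodes below a tree arc $e$ form an interval $\{a+1,\dots,b\}$. The net flow of $x$ out of this interval is $(P_b-P_a)/T$. Every arc other than $e$ that enters or leaves the interval is outside $H$, and so is integral. Hence
$$x_e=N_e\pm\frac{P_b-P_a}{T}$$
for an integer $N_e$, where the sign is $+$ if $e$ leaves the interval and $-$ if it enters. With the same sign, define
$$g_e(\theta)=N_e\pm\bigl(y_b(\theta)-y_a(\theta)\bigr)\quad(e\in H),\qquad g_e(\theta)=x_e\quad(e\notin H).\tag{2}$$

**Lemma 4.2** *Formula (2) defines an integral dynamic transshipment with time bound $T$. It changes at most $k-1$ times. If $T$ is an integer, it changes only at integer times.*

**Proof:** Two rounding errors in $[0,1)$ differ by less than one. So for all $a$, $b$, and $\theta$,
$$y_b(\theta)-y_a(\theta)\ \text{ is }\ (P_b-P_a)/T\ \text{ rounded up or down.}\tag{3}$$
Thus $g_e(\theta)$ is $x_e$ rounded up or down. This gives integrality and (a).

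By (2), the net flow of $g(\theta)$ out of each subtree $\{a+1,\dots,b\}$ is $y_b(\theta)-y_a(\theta)$. This includes the whole tree, since $P_0=P_n=0$. The numbers $y_i(\theta)-y_{i-1}(\theta)$ have the same sum over each subtree. As a node is its subtree minus the subtrees of its children,
$$\partial g(\theta)_i=y_i(\theta)-y_{i-1}(\theta).\tag{4}$$
By (3), this is $\sigma_i/T$ rounded up or down, which gives (c).

Write $P_i=zT+\rho$, with $z$ an integer and $0\le\rho<T$. Then $y_i$ equals $z$ on $[0,T-\rho)$ and $z+1$ on $[T-\rho,T)$. Its integral is therefore $P_i$, and (4) gives (b).

Finally, $y_i$ changes at most once, at a time $T-\rho$ that is determined by $P_i$ and is an integer if $T$ is. It does not change if $P_i=0$. The sequence $P_0,\dots,P_n$ starts and ends at zero and moves only at the $k$ terminals, so it takes at most $k-1$ nonzero values. ∎

**Theorem 4.3** *In a network with zero transit times and integer capacities and supplies, we can find an integral quickest transshipment, or determine that none exists, with $O(\min\{m,\log nU\Sigma\})$ maximum flow computations and $O(mn)$ further arithmetic operations, including rounding down. The solution consists of at most $k$ static flows with their durations. The algorithm is strongly polynomial.*

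**Proof:** Find $T^*$ by Theorem 3.2, and apply Lemma 4.2 with $T=T^*$. Sorting the times of change and writing out the flows takes $O(km)$ operations.

All numbers have polynomial length. In Figure 1, the times tested in iteration $i=O(m)$ are at most $2\Sigma$, and their denominators divide $c_1\cdots c_i$. For $T^*=p/q$, the flow $f$ can be taken in multiples of $1/q$. Then $x$ consists of multiples of $1/p$ throughout Lemma 4.1, and the durations are multiples of $1/q$. ∎

Since $\log nU\Sigma=\log Un+\log\Sigma$ and $m\le n^2$, this one algorithm meets both of the bounds $O(k^2\log Un+k\log\Sigma)$ and $O(kn^2\log^2n)$ of [4, Theorem 4.4]. As in [4, Section 5], the $O(mn)$ further operations may be charged as one maximum flow computation.

### 4.2 Discrete time

A discrete-time transshipment has a feasible integer time bound, which is at least $\lceil T^*\rceil$. Lemma 4.2 with $T=\lceil T^*\rceil$ attains this bound. This proves the following.

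**Theorem 4.4** *Theorem 4.3 also holds, under the same assumptions, for integral quickest transshipments in discrete time.*

**Remark.** If rounding down is not admitted as an operation, the continuous-time problem can still be solved within the bounds of [4], by the usual proof of Carathéodory's theorem. Nothing else in this paper depends on this.

Take $T=T^*$, and call an arc *free* if $x_e$ is strictly between its bounds. Run Lemma 4.1 with "not free" in place of "integral". Extend $f=Tx$ to a circulation by adding one node, with uncapacitated arcs to the sources and from the sinks. The cycle space of the free arcs now has dimension at most $k-1$.

Since $f/T$ is a feasible circulation, one maximum flow finds a feasible integral circulation $h$ that agrees with it on the arcs that are not free. Send $h$ for the longest time $\lambda\le T$ such that $f-\lambda h$ is nonnegative and is at most $(T-\lambda)u$ on $E$. If $\lambda=T$, we are done. Otherwise, continue with $f-\lambda h$ and $T-\lambda$.

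No arc becomes free, and some free arc with $f_e\ne Th_e$ ceases to be free. That arc lies on a cycle in the support of $f-Th$, which consists of free arcs, so the dimension drops. There are thus at most $k$ rounds. Each multiplies the common denominator by at most $mU$.

### 4.3 A single sink

With one sink, the sources in successive cuts are nested, as in the parametric flows of Gallo, Grigoriadis, and Tarjan [7]. The algorithm needs no change.

**Theorem 4.5** *If there is only one sink, the algorithms of Theorems 4.3 and 4.4 use $O(k)$ maximum flow computations.*

**Proof:** Each $A_i$ has positive supply, so it contains a source and does not contain the sink. Let $A=A_i$ and $B=A_{i+1}$ with $i\ge2$, so that $0<T_i<T_{i+1}$. Then
$$\frac{\sigma(B\setminus A)}{T_i}\le c(A\cup B)-c(A)\le c(B)-c(A\cap B)\le\frac{\sigma(B\setminus A)}{T_{i+1}} .$$
The outer inequalities hold because $A$ and $B$ are maximizers. The middle one is the submodularity of cut capacity, which is checked arc by arc. Hence $\sigma(B\setminus A)\le0$, and every source in $B$ is in $A$.

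Also, $\sigma(A)-\sigma(B)\ge T_i(c_i-c_{i+1})>0$ by the choice of $A$. So $B$ has fewer sources than $A$. As there are $k-1$ sources, there are at most $k$ iterations. ∎

## References

[1] M. Anapolska, D. van den Boom, C. Büsing, and T. Gersing. A faster parametric search for the integral quickest transshipment problem. In *Proc. European Symposium on Algorithms*, 2025. arXiv:2505.12975.

[2] D. Dadush, Z. K. Koh, B. Natura, and L. A. Végh. An accelerated Newton–Dinkelbach method and its application to two variables per inequality systems. arXiv:2004.08634.

[3] J. Edmonds and R. M. Karp. Theoretical improvements in algorithmic efficiency for network flow problems. *Journal of the ACM*, 19(2):248–264, 1972.

[4] L. Fleischer. A faster algorithm for the quickest transshipment problem. Working paper, December 1996. See also Technical Report 1190, Operations Research and Industrial Engineering, Cornell University, 1997.

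[5] L. Fleischer and J. B. Orlin. Optimal rounding of instantaneous fractional flows over time. *SIAM J. Discrete Math.*, 13(2):145–153, 2000.

[6] D. Gale. A theorem on flows in networks. *Pacific J. Math.*, 7:1073–1082, 1957.

[7] G. Gallo, M. D. Grigoriadis, and R. E. Tarjan. A fast parametric maximum flow algorithm and applications. *SIAM J. Comput.*, 18(1):30–55, 1989.

[8] D. Gijswijt and G. Regts. Polyhedra with the integer Carathéodory property. arXiv:1004.4552, 2010.

[9] B. Hoppe and É. Tardos. The quickest transshipment problem. *Mathematics of Operations Research*, 25(1):36–62, 2000.

[10] N. Kamiyama. A simple discrete Newton method for the quickest transshipment problem. arXiv:2611.07369, 2026.

[11] D. Kang and J. Payor. Flow rounding. arXiv:1507.08139, 2015.

[12] W. G. Madow. On the theory of systematic sampling, II. *Annals of Mathematical Statistics*, 20:333–354, 1949.

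[13] T. Radzik. Parametric flows, weighted means of cuts, and fractional combinatorial optimization. In P. M. Pardalos, editor, *Complexity in Numerical Optimization*, pages 351–386. World Scientific, 1993.

[14] M. Schlöter, M. Skutella, and K. V. Tran. A faster algorithm for quickest transshipments via an extended discrete Newton method. In *Proc. ACM-SIAM Symp. on Discrete Algorithms*, pages 90–102, 2022.
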